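\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newenvironment{pf}{\smallbreak\noindent{\it Proof. }}{\hfill$\Box$\smallbreak}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\prox}{{\rm prox}}
\newcommand{\re}{\mathop{\rm Re}}
\newcommand{\im}{\mathop{\rm Im}}

\title{\LARGE \bf How Much Faster Is Averaged Operator Iteration with Line Search?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The line search of Giselsson, F\"alt, and Boyd lengthens a step of an averaged
iteration when this reduces the fixed-point residual by a relative margin
$\epsilon$. In their experiment it saved about a factor four in iterations.
We show that for ill-conditioned problems and a small margin, the worst-case
saving tends to the constant $1+1/W(1/e)=4.5911\ldots$, where $W$ is the
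Lambert function. For positive semidefinite affine operators, any smaller
factor is gained from every starting point. The worst-case bound extends
locally to forward-backward splitting and, under a curvature condition, to
Douglas-Rachford splitting. A two-dimensional example shows that the constant
is sharp.
\end{abstract}

\section{Introduction}

Splitting methods for convex optimization repeat the update $x^{k+1}=Tx^k$,
where $T=(1-\bar\alpha)I+\bar\alpha S$ with $S$ nonexpansive and
$\bar\alpha\in(0,1)$. On ill-conditioned problems they take a large number of
short steps. Giselsson, F\"alt, and Boyd \cite{GFB} proposed to try longer steps
along the residual $Tx^k-x^k$, and to accept one if its residual is at most
$1-\epsilon$ times that of the nominal step. For many problems these trials are
almost free.

The theory in \cite{GFB} shows that the residual bounds of the nominal method
are preserved. Gains are observed in \cite{GFB,FG}, but to our knowledge none
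has been proved. There is also reason to expect little, since exact line search
does no better in the worst case than a well chosen constant step
\cite{Akaike,dKGT}. Better orders of convergence are known for other
algorithms. These use Chebyshev-type step lengths \cite{Young,AGZ,HJ}, silver
step lengths \cite{AP}, or quasi-Newton directions \cite{TP}. Their analyses do
not apply to the steps that this test selects.

The least squares experiment in \cite{GFB} has two unexplained features. The
iteration count drops by about four, and the step lengths settle into a pattern
of one long step for every twenty or so nominal ones. We ask whether these
numbers belong to the example or to the method.

Our answer involves the solution $K$ of $K\log K=K+1$, that is,
\[
K=1/W(1/e)=3.5911\ldots.
\]
The line $Ks-1$ is tangent to $e^s$ at $s=\log K$, so
\begin{align}
|1-Ks|\leq e^s\qquad\hbox{for all } s\geq0.
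\label{eq:K}
\end{align}
Thus $N$ nominal steps can absorb the instability of one step that is $KN$
times as long. This stability limit is known from projective integration of
stiff equations \cite{GK1,GK2}, where the pattern of steps is prescribed.
Prescribed mixtures of short steps and exact line searches are also known to
work well in practice \cite{GS}.

We show that the line search reaches the limit without any knowledge of the
spectrum. In the worst case it gains the factor $1+K$, and no more. The reason
is that every nominal step certifies that all long steps have failed the test,
including the one suggested by \eqref{eq:K}. So the margin $\epsilon$, which in
\cite{GFB} serves the convergence proof, is also what produces this gain.

Section~\ref{sec:main} contains the bounds. Section~\ref{sec:algs} checks their
hypothesis for common splitting methods, and Section~\ref{sec:var} treats other
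parameter choices. Section~\ref{sec:num} returns to the experiment in
\cite{GFB}.

\section{The gain of the line search}
\label{sec:main}

\subsection{Eager line search}

We scale step lengths so that the nominal one is $1$, and use the Euclidean
norm. With $r(x)=Tx-x$, the method of \cite{GFB} is
\[
r^k=r(x^k),\qquad \bar r^k=r(x^k+r^k),\qquad x^{k+1}=x^k+\alpha_kr^k.
\]
A step is either \emph{nominal}, with $\alpha_k=1$, or \emph{long}, with
$\alpha_k>1$ and
\begin{align}
\|r(x^k+\alpha_kr^k)\|\leq(1-\epsilon)\|\bar r^k\|,
\label{eq:test}
\end{align}
where $\epsilon\in(0,1)$. Since $T$ is nonexpansive, $\|\bar r^k\|\leq\|r^k\|$.
Hence $\|r^k\|$ never increases, and a long step multiplies it by at most
$1-\epsilon$.

Long steps are chosen from a set of candidates. We call the search \emph{eager}
if it takes a nominal step only when no candidate satisfies \eqref{eq:test}.
The \emph{grid with ratio} $q>1$ consists of those numbers $\alpha_{\max}q^{-j}$,
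$j=0,1,\ldots$, that exceed $1$. The backtracking in \cite{GFB} is eager on the
grid with ratio $1.4$. By the grid with ratio $1$ we mean all step lengths in
$(1,\alpha_{\max}]$, where $\alpha_{\max}=\infty$ is allowed. The \emph{exact
rule} is the eager search on $(1,\infty)$ whose long steps minimize the
residual norm.

\subsection{Rate analysis}

The proofs are collected in Appendix~\ref{app:proofs}. We begin with an affine
operator $Tx=Mx+b$. With $H=I-M$, the residuals satisfy
$r^{k+1}=(I-\alpha_kH)r^k$. Without line search they would be $M^kr^0$.

\begin{thm}
\label{thm:path}
For every $\sigma\in(0,1+K)$ there are $\epsilon_0,c,C>0$, depending only on
$\sigma$, with the following property. Suppose that $Tx=Mx+b$ with $M$ symmetric
and $0\preceq M\preceq I$, and that $0<\epsilon\leq\epsilon_0$. Then for all
$x^0$ and $k$, the exact rule satisfies
\[
\|r^k\|\leq(1+C\epsilon)\left(\|M^{\lfloor\sigma k\rfloor}r^0\|
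+e^{-c\epsilon k}\|r^0\|\right).
\]
\end{thm}

The last term decays at a rate that does not depend on the problem. Up to this
term, $k$ iterations with line search do as well as $\sigma k$ nominal
iterations from the same point. No lower bound on the spectrum of $H$ is
needed, so phases of sublinear convergence are covered too.

Our value of $\epsilon_0$ is very small. The next result is a worst-case bound
that applies to practical margins, to backtracking, and to operators that are
neither affine nor symmetric. We say that $H$ is \emph{nearly symmetric} with
constant $a\geq0$ if
\begin{align}
(\im w^*Hw)^2\leq a\,\|Hw\|^2\re w^*Hw\qquad\hbox{for all } w\in\mathbb{C}^n.
\label{eq:ns}
\end{align}
Define
\[
\Phi(t)=1+\frac{\log(1+Kt)}{t},\qquad
\eta=1-(1-\epsilon)^2,\qquad \hat\eta=\frac{(q+1)^2}{4q}\,\eta.
\]
The function $\Phi$ is decreasing, and $\Phi(t)\to1+K$ as $t\to0$. When
$\hat\eta<1$, let
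\[
\hat t=\frac{\hat\eta}{2(1-\hat\eta)},\qquad
\sigma(\epsilon,q)=\frac{\log(1-\eta)}{\log(1-\hat\eta)}\,\Phi(\hat t).
\]

\begin{thm}
\label{thm:rate}
Fix $\bar\alpha,a,\epsilon,q$ with $\hat\eta<1$, and let
$0<\sigma<\sigma(\epsilon,q)$. There is a $\kappa_0$, depending only on these
numbers, with the following property. Suppose that $T:\reals^n\to\reals^n$ is
$\bar\alpha$-averaged and has derivative $M$ at a fixed point $x^\star$, and that
$H=I-M$ is invertible and satisfies \eqref{eq:ns}. If
$\kappa=\|H^{-1}\|\geq\kappa_0$ and $\alpha_{\max}\geq2\epsilon\kappa$, then every
eager search on the grid with ratio $q$ satisfies
\[
\|r^k\|=O(e^{-\sigma k/\kappa})\qquad\hbox{as } k\to\infty.
\]
If $T$ is affine, then $\|r^k\|\leq e^{2\sigma\hat t}e^{-\sigma k/\kappa}\|r^0\|$
for all $k$.
\end{thm}

For comparison, $\|M^k\|=e^{-k/\kappa}+o(1)$ when $\kappa\to\infty$ with
$k/\kappa$ bounded away from zero; see Lemma~\ref{lem:sym}. So $\sigma$ is the
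factor gained in the worst case. It cannot be improved by much.

\begin{thm}
\label{thm:tight}
Let $\epsilon\in(0,1)$, and let $t_\epsilon>0$ solve
$(1+t)(1+Kt)=(1-\epsilon)^{-2}$. There are diagonal $2\times2$ matrices
$0\prec M\prec I$ with $\kappa$ arbitrarily large, each with a point $x^0\neq0$
and a step length $\alpha^\star>1$, such that the following holds for $Tx=Mx$.
Every eager search that has $\alpha^\star$ as a candidate, the exact rule
included, satisfies
\[
\|r^k\|\geq(1-1/\kappa)^{\Phi(t_\epsilon)k}\|r^0\|\qquad
\hbox{for infinitely many } k.
\]
\end{thm}

Since $\Phi(t_\epsilon)<1+K$, Theorem~\ref{thm:path} is false for $\sigma=1+K$.
As $\kappa\to\infty$, the worst-case gain lies between $\sigma(\epsilon,q)$ and
$\Phi(t_\epsilon)$. For $q=1$ both are $1+K-O(\epsilon)$. For the parameters
$\epsilon=0.03$ and $q=1.4$ used in \cite{GFB}, they are $4.27$ and $4.51$.

\begin{rem}
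If $T$ is affine and has a fixed point, $H$ need not be invertible in
Theorem~\ref{thm:rate}. The iterates stay in $x^0+{\rm ran}\,H$, and $H$ is
invertible on ${\rm ran}\,H=(\ker H)^\perp$.
\end{rem}

\section{Optimization algorithms}
\label{sec:algs}

We now verify \eqref{eq:ns} for methods that minimize $f+g$, with $f$ and $g$
proper, closed, and convex. We assume that the gradients and proximal operators
involved are differentiable at the points where they are evaluated in
$Tx^\star$. The derivative of a proximal operator is symmetric, with eigenvalues
in $[0,1]$.

\subsection{Forward-backward splitting}

Let $T=\prox_{\gamma g}(I-\gamma\nabla f)$, where $\nabla f$ is $L$-Lipschitz and
$0<\gamma<2/L$. Then $M=D(I-P)$ with $0\preceq D\preceq I$ and
$0\preceq P\preceq2I$. Given $w$, let $p=Pw$, $v=w-p$, and $d=(I-D)v$. Then
$Hw=p+d$ and
\[
w^*Hw=w^*Pw+v^*(I-D)v+p^*d.
\]
The real part is at least
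$\frac12\|p\|^2+\|d\|^2-\|p\|\|d\|\geq\frac14\|p\|^2$. The imaginary part equals
$\im p^*Hw$. So \eqref{eq:ns} always holds, with $a=4$. This includes projected
gradient methods and alternating projections onto affine sets.

\subsection{Douglas-Rachford splitting}

Let $T=I+\prox_{\gamma g}(2\prox_{\gamma f}-I)-\prox_{\gamma f}$, and let $F$ and
$D$ be the derivatives of $\prox_{\gamma f}$ and $\prox_{\gamma g}$. Given $w$, let
\[
x=Fw,\qquad u=w-x,\qquad y=D(x-u),\qquad v=x-u-y.
\]
Then $h=Hw=x-y=u+v$, and both $x^*u$ and $y^*v$ are real and nonnegative.
Expanding $y^*v=(x-h)^*(h-u)$ gives
\[
\re w^*h=x^*u+y^*v+\|h\|^2,\qquad \im w^*h=2\im u^*h=2\im y^*h.
\]
Either of the following conditions is therefore enough.

\paragraph{$f$ smooth.}
If $\nabla f$ is $L$-Lipschitz, then $I-F\preceq\gamma LF$. So
$\|u\|^2\leq\gamma L\,x^*u$, and \eqref{eq:ns} holds with $a=4\gamma L$.

\paragraph{$f$ curved on the active subspace.}
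Suppose that $y^*(I-F)y\geq\tau\|y\|^2$ on ${\rm ran}\,D$, with $\tau>0$. Since
\[
x^*u+\|h\|^2=y^*(I-F)y+(w-y)^*F(w-y)\geq\tau\|y\|^2,
\]
\eqref{eq:ns} holds with $a=4/\tau$. For nonnegative least squares with strict
complementarity, ${\rm ran}\,D$ is spanned by the coordinates that are positive
at the solution.

\medskip
Relaxation multiplies $H$ by $2\bar\alpha$ and divides $a$ by $2\bar\alpha$. ADMM
is covered through its Douglas-Rachford form \cite[Appendix~B]{GFB}.

\begin{rem}
Some condition is needed. For two lines in the plane, $T=\frac12(I+S)$ where $S$
is a rotation by some angle $\theta$. A step of length $\alpha$ multiplies
$\|r\|^2$ by $1-\alpha(2-\alpha)\sin^2(\theta/2)$, so no long step is ever
accepted. That spiraling iterates defeat straight-line extrapolation is also
discussed in \cite{PL}.
\end{rem}

\section{Line search variations}
\label{sec:var}

\paragraph{No margin.}
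Let $\epsilon=0$, $H={\rm diag}(\mu,1)$ with $0<\mu<1$, and $r^0=(1,\sqrt\mu)$.
The exact rule then performs the classical zigzag \cite{Akaike}. Every step has
length $2/(1+\mu)$ and multiplies the residual norm by $(1-\mu)/(1+\mu)$. The
gain tends to $2$ as $\mu\to0$. Refusing small improvements thus more than
doubles the worst-case speed.

\paragraph{A small maximal step.}
If $H$ is symmetric, $\alpha_{\max}\leq\epsilon\kappa$, and $Hr^0=r^0/\kappa$, then
no candidate ever passes the test. So the condition on $\alpha_{\max}$ in
Theorem~\ref{thm:rate} is necessary up to a factor two. A fixed cap can switch
the search off on the hardest problems.

\paragraph{One candidate.}
When only one long step length is tried, we can find the exact rate from almost
every starting point.

\begin{thm}
\label{thm:one}
Suppose that $T$ is affine, that $H$ is symmetric with distinct eigenvalues
$0<\lambda_1<\cdots<\lambda_p<1$, $p\geq2$, and that $r^0$ has a nonzero component
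in each eigenspace. Let the search be eager with a single candidate $\alpha$,
where $0<1-\alpha\lambda_1<(1-\epsilon)(1-\lambda_1)$. Suppose that
\[
\nu=\max_{j\geq2}\;
\frac{\log|1-\alpha\lambda_j|-\log(1-\alpha\lambda_1)}
{\log(1-\lambda_1)-\log(1-\lambda_j)}
\]
is attained at an eigenvalue $\lambda_j\geq2/\alpha$. Then $k/(\nu+1)+O(1)$ of the
first $k$ steps are long, and $\|r^k\|=\Theta((1-\lambda_1)^{\sigma k})$ with
\[
\sigma=\frac{\nu+\log(1-\alpha\lambda_1)/\log(1-\lambda_1)}{\nu+1}.
\]
Along any sequence of such problems with $\alpha\to\infty$, $\alpha\lambda_1\to0$,
and $\min_j|\alpha\lambda_j-(1+K)|\to0$, the assumption on the maximizer
eventually holds automatically, $\alpha/\nu\to K$, and $\sigma\to1+K$.
\end{thm}

So with a dense spectrum, the factor $1+K$ is also the typical gain. The test
acts as a feedback that holds the most unstable mode at the boundary of
stability, much as in \cite{Cohen}.

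\section{Numerical example}
\label{sec:num}

We compare with the step lengths recorded in the source file of
\cite[Figure~2]{GFB}; no new computation was made. They come from
Douglas-Rachford splitting on a nonnegative least squares problem.

Over the last 1000 iterations, the mean step is $4.19$ times the nominal one.
From iteration 1815 to 2067, every long step has length $\alpha=71.4$ in our
scaling. On average $20.0$ nominal steps lie between two of them, and
$\alpha/K=19.9$. The agreement is looser elsewhere. From iteration 1104 to 1248,
$\alpha=51.0$ and the average is $17.0$, while $\alpha/K=14.2$.

This is only an illustration. We have not estimated $\kappa_0$ in
Theorem~\ref{thm:rate}, and the run has several candidates and a nonsymmetric
operator, so Theorem~\ref{thm:one} does not apply to it.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:path}}

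Here $H$ is symmetric with spectrum in $[0,1]$. We split the run into cycles
and show that each cycle acts on the slow modes like $\sigma$ times as many
nominal steps. Then we show that the fast modes contribute little.

\paragraph{An order on residuals.}
Write $u\sqsubseteq v$ if $\|w(H)u\|\leq\|w(H)v\|$ for every nonnegative
nonincreasing function $w$ on $[0,\infty)$. This relation is transitive, and it
is preserved when such a $w(H)$ is applied to both sides.

\begin{lem}
\label{lem:order}
If $0\leq\beta\leq\alpha$ and $\|(I-\alpha H)v\|\leq\|(I-\beta H)v\|$, then
$(I-\alpha H)v\sqsubseteq(I-\beta H)v$. In particular, $r^{j+1}\sqsubseteq r^j$
for all $j$.
\end{lem}
\begin{pf}
We may assume $\alpha>0$. The function
$d(\lambda)=(1-\alpha\lambda)^2-(1-\beta\lambda)^2$ is nonpositive on
$[0,\lambda']$ and nonnegative on $[\lambda',\infty)$, where
$\lambda'=2/(\alpha+\beta)$. So $w(\lambda)^2d(\lambda)\leq w(\lambda')^2d(\lambda)$,
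and $v^Tw(H)^2d(H)v\leq w(\lambda')^2v^Td(H)v\leq0$. For the last claim take
$\beta=0$.
\end{pf}

\paragraph{Cycles.}
Choose $\delta\in(0,\frac14)$ so small that
\[
K'=(1-2\delta)K,\qquad \sigma_1=1+K',\qquad \sigma_2=(1-\delta)\sigma_1
\]
satisfy $\sigma_2>\sigma$. Define
\[
s_0=\frac{\delta}{K\sigma_1},\qquad c_1=\frac{40}{\delta},\qquad
\xi=32c_1^4\epsilon,\qquad \zeta=\frac{\xi}{\delta s_0}.
\]
Choose $\epsilon_0$ so that $\zeta\leq\frac12$ for $\epsilon\leq\epsilon_0$. Then
also $\xi\leq\frac12$.

Call step $j$ \emph{slow} if $\|r^{j+1}\|>(1-\epsilon)\|r^j\|$. Slow steps are
nominal. A \emph{cycle} begins at the first slow step that is not in an earlier
cycle. Within a cycle, let $t$ be the number of nominal steps so far, and let
$A$ be the sum of the long step lengths so far. The cycle ends with the first
step after which $A\geq K't$. That step is long.

Let $u$ be the residual at the beginning of a cycle. Later residuals in the
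cycle have the form $P(H)u$, with
$P(\lambda)=(1-\lambda)^t\prod(1-\alpha_j\lambda)$ and the product taken over the
long steps. By \eqref{eq:K},
\begin{align}
|P(\lambda)|\leq e^{-t\lambda+A\lambda/K}\leq e^{-2\delta t\lambda}
\qquad\hbox{on $[0,1]$, if } A\leq K't.
\label{eq:P}
\end{align}

For a completed cycle, shorten the last step so that $A=K't$, and let $P$ be the
resulting polynomial. The actual last step minimizes the residual norm, so by
Lemma~\ref{lem:order} the actual final residual $u^+$ satisfies
$u^+\sqsubseteq P(H)u$. If $t\lambda\leq1/K$, all factors of $P$ are nonnegative
and $P(\lambda)\leq e^{-\sigma_1t\lambda}$. If $t\lambda>1/K$, then \eqref{eq:P}
gives $|P(\lambda)|\leq e^{-\delta t\lambda-\sigma_1s_0}$. Therefore
\begin{align}
u^+\sqsubseteq\phi(tH)u,\qquad
\phi(s)=\exp\left(-\delta s-(\sigma_1-\delta)\min\{s,s_0\}\right).
\label{eq:cycle}
\end{align}

The next lemma shows that a cycle can last long only if the residual consists
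mostly of slow modes.

\begin{lem}
\label{lem:slow}
Suppose that a cycle begins at $u$ and contains at least $t$ nominal steps. Let
$m(s)$ be the Rayleigh quotient of $H$ at $e^{-sH}u$. Then $s\,m(s)\leq\xi$ for
$0\leq s\leq t$.
\end{lem}
\begin{pf}
Let $Z(s)=\|e^{-sH}u\|^2$, so that $(\log Z)'=-2m$. The function $m$ is
nonincreasing. The first step is slow and $\|Mu\|^2\leq(1-m(0))\|u\|^2$, so
$m(0)\leq2\epsilon$.

Suppose that the claim fails, and let $s_*\leq t$ be the first $s$ with
$s\,m(s)=\xi$. Then $s_*\geq16c_1^4$. Scale $u$ so that $Z(s_*)=1$. For
$0<s\leq s_*$,
\begin{align}
Z(s)\leq(s_*/s)^{2\xi}\leq s_*/s,\qquad m(s)Z(s)\leq\xi s_*/s^2.
\label{eq:Z}
\end{align}

Let $N=\lfloor s_*/20\rfloor$, so that $1\leq N<t$ and $s_*/(\delta N)\leq c_1$.
Let $v=P(H)u$ be the residual from which the cycle takes its nominal step number
$N+1$. By \eqref{eq:P} and \eqref{eq:Z},
\[
\|v\|^2\leq Z(\delta N)\leq c_1,\qquad
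\|Hv\|^2\leq\frac{m(\delta N)Z(\delta N)}{\delta N}
\leq\frac{c_1^3\xi}{s_*^2}\leq\frac{\xi}{4s_*}.
\]
All step lengths in $P$ are at most $KN$. For $\lambda\leq1/(2KN)$ we therefore
have $P(\lambda)\geq e^{-2(1+K)N\lambda}\geq e^{-s_*\lambda}$. For larger $\lambda$
we have $e^{-2s_*\lambda}\leq e^{-10/K}e^{-s_*\lambda}$. Hence
\[
v^THv\geq m(s_*)Z(s_*)-e^{-10/K}m(s_*/2)Z(s_*/2)
\geq\frac{\xi}{s_*}\left(1-4e^{-10/K}\right)\geq\frac{\xi}{2s_*}.
\]
So the minimizing step length $v^THv/\|Hv\|^2$ exceeds $1$, and
\[
\|Mv\|^2-\min_\alpha\|(I-\alpha H)v\|^2
=\frac{(v^THv-\|Hv\|^2)^2}{\|Hv\|^2}
\geq\frac{\xi}{16c_1^3}=2\epsilon c_1\geq\eta\|Mv\|^2.
\]
This step passes the test, which contradicts that a nominal step was taken.
\end{pf}

\paragraph{Combining the cycles.}
If at least $\delta k$ of the first $k$ steps are not slow, then
$\|r^k\|\leq e^{-\delta\epsilon k}\|r^0\|$ and we are done. Otherwise, stop the run
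after $k$ steps. Let its cycles begin at $u_1,\ldots,u_p$ and contain
$t_1,\ldots,t_p$ nominal steps. Put $\tau_i=t_i+\cdots+t_p$ and $\tau_{p+1}=0$.
Then $\tau_1\geq(1-\delta)k$.

Define $u_{p+1}=\phi(t_pH)u_p$. By \eqref{eq:cycle} and Lemma~\ref{lem:order},
$u_{i+1}\sqsubseteq\phi(t_iH)u_i$ for all $i\leq p$. Let
$y_i=e^{-\delta t_iH}u_i$. By Lemma~\ref{lem:slow}, the Rayleigh quotient of $H$
at $y_i$ is at most $\xi/(\delta t_i)=\zeta s_0/t_i$. Jensen's inequality gives
\begin{align}
\|e^{-RH}y_i\|\geq e^{-R\zeta s_0/t_i}\|y_i\|\qquad\hbox{for } R\geq0.
\label{eq:jensen}
\end{align}
If the last cycle is complete, then $\|r^k\|\leq\|u_{p+1}\|$. If it is not, then
$\|r^k\|\leq\|y_p\|$ by \eqref{eq:P}, while
$\|u_{p+1}\|\geq\|e^{-\sigma_1t_pH}y_p\|$. In both cases
\begin{align}
\|r^k\|\leq e^{\sigma_1s_0\zeta}\|u_{p+1}\|.
\label{eq:last}
\end{align}

Let $\Psi_i=\|e^{-\sigma_1\tau_iH}u_i\|$. We compare $\Psi_{p+1}=\|u_{p+1}\|$ with
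$\Psi_1$ by jumping back to the longest remaining cycle. Let $j_0=p+1$. While
$j_l>1$, let $j_{l+1}$ maximize $t_i$ over $i<j_l$.

Fix $l$ and write $j=j_l$ and $i=j_{l+1}$. Then $t_i$ is the largest of
$t_i,\ldots,t_{j-1}$, and $\tau_i\geq(l+1)t_i$. Put
\[
\lambda'=s_0/t_i,\qquad R=\sigma_1\tau_i-\delta t_i\geq(l+1)t_i.
\]
The order relations give $\Psi_j\leq\|w(H)y_i\|$, where
\[
w(\lambda)=e^{\delta t_i\lambda}\,\phi(t_i\lambda)\cdots\phi(t_{j-1}\lambda)\,
e^{-\sigma_1\tau_j\lambda}.
\]
This function is nonincreasing and equals $e^{-R\lambda}$ on $[0,\lambda']$. By
Markov's inequality, the eigenvalues above $\lambda'$ carry at most the fraction
$\zeta$ of $\|y_i\|^2$. Since $\Psi_i=\|e^{-RH}y_i\|$, we get from
\eqref{eq:jensen} and $\zeta\leq\frac12$ that
\[
\Psi_j^2\leq\Psi_i^2+\zeta e^{-2R\lambda'}\|y_i\|^2
\leq\left(1+\zeta e^{-(l+1)s_0}\right)\Psi_i^2.
\]
Taking the product over $l$ gives $\Psi_{p+1}^2\leq e^{\zeta/s_0}\Psi_1^2$.

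Now $u_1\sqsubseteq r^0$, and $\zeta$ is a constant multiple of $\epsilon$. With
\eqref{eq:last}, this gives
\[
\|r^k\|\leq(1+C\epsilon)\|e^{-\sigma_2kH}r^0\|.
\]
Since $\sigma_2>\sigma$, there is a $\lambda_0\in(0,1)$ such that
$e^{-\sigma_2\lambda}\leq(1-\lambda)^\sigma$ on $[0,\lambda_0]$. Hence
\[
\|e^{-\sigma_2kH}r^0\|\leq\|M^{\lfloor\sigma k\rfloor}r^0\|
+e^{-\sigma_2\lambda_0k}\|r^0\|,
\]
and the theorem follows with $c=\min\{\delta,\sigma_2\lambda_0\}$.

\subsection{Proof of Theorem~\ref{thm:rate}}

We first show that over many nominal steps, $H$ can be replaced by a symmetric
matrix. Let $G=H^{-1}$, $B=\frac12(G+G^T)$, and $H_0=B^{-1}$.

\begin{lem}
\label{lem:sym}
The spectrum of $H_0$ lies in $[1/\kappa,2\bar\alpha]$, and
$\|B\|\geq\kappa-\sqrt{a\kappa}$. There is a constant $c$, depending only on
$\bar\alpha$ and $a$, such that
\[
\|(I-\alpha H)M^N-(I-\alpha H_0)e^{-sH_0}\|
\leq c\left(1+\frac\alpha N\right)\frac{\sqrt\kappa}{N}
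\]
for all integers $N\geq1$, all $s$ with $|s-N|\leq1$, and all $\alpha\geq0$.
\end{lem}
\begin{pf}
The derivative $M$ is $\bar\alpha$-averaged, so $\re w^*Hw\geq\beta\|Hw\|^2$ with
$\beta=1/(2\bar\alpha)>\frac12$. Together with \eqref{eq:ns}, this shows that the
numerical range of $G$ lies in
\[
\Omega=\{z\in\mathbb{C}\mid\re z\geq\beta,\ (\im z)^2\leq a\re z\}.
\]
Hence $\beta I\preceq B\preceq\kappa I$, and the numerical range of $B$ also lies
in $\Omega$. The matrix $G-B$ is skew-symmetric, so its norm equals its
numerical radius, which is at most $\sqrt{a\kappa}$. This proves the first two
claims.

Let $\Gamma$ be the boundary of a sector around the real axis, with vertex in
$(\frac12,\beta)$ and half-angle less than $\pi/2$, that contains $\Omega$ in its
interior. For some $c'=c'(\bar\alpha,a)>0$, all $z\in\Gamma$ satisfy
\[
{\rm dist}(z,\Omega)\geq c'|z|,\qquad
|1-1/z|^2=1-\frac{2\re z-1}{|z|^2}\leq e^{-2c'/|z|}.
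\]
The norm of a resolvent is at most the reciprocal of the distance to the
numerical range. So on $\Gamma$, the resolvents of $G$ and $B$ have norm at most
$1/(c'|z|)$.

Let $\varphi(z)=(1-\alpha/z)(1-1/z)^N$. Cauchy's formula gives
\[
\varphi(G)-\varphi(B)=\frac1{2\pi i}\int_\Gamma
\varphi(z)(zI-G)^{-1}(G-B)(zI-B)^{-1}dz,
\]
since the integrand is $O(|z|^{-2})$ on large closing arcs. The norm of this
integral is at most a constant times
\[
\sqrt\kappa\int_0^\infty\left(1+\frac\alpha\rho\right)e^{-c'N/\rho}\,
\frac{d\rho}{\rho^2}
=\sqrt\kappa\left(\frac1{c'N}+\frac\alpha{(c'N)^2}\right).
\]
Here $\varphi(G)=(I-\alpha H)M^N$ and $\varphi(B)=(I-\alpha H_0)(I-H_0)^N$.

It remains to bound $|(1-\lambda)^N-e^{-s\lambda}|$. This is at most
$(N\lambda^2+\lambda)e^{-(N-1)\lambda}$ for $0\leq\lambda\leq1$, and at most
$(2\bar\alpha-1)^N+e^{1-N}$ for $1<\lambda\leq2\bar\alpha$. After multiplication
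by $1+\alpha\lambda$, both bounds are $O((1+\alpha/N)/N)$. Since
$\kappa>\frac12$, the lemma follows.
\end{pf}

\paragraph{Linearization.}
Call $k$ \emph{regular} if
\[
\|r(T^jx^k+\alpha r(T^jx^k))-(I-\alpha H)M^jr^k\|\leq\|r^k\|/\kappa
\]
for all $0\leq j\leq2\hat t\kappa$ and $0\leq\alpha\leq2q\kappa$. If $T$ is affine,
every $k$ is regular. We show that in general all large $k$ are regular.

We have $r^k\to0$, because either infinitely many steps are long or the
iteration is eventually nominal \cite[Theorem~2]{GFB}. The fixed-point set is
convex and $x^\star$ is isolated in it, so $x^\star$ is the only fixed point. Let
$e$ be a unit vector and $s\geq\rho>0$. Since $-r$ is
$1/(2\bar\alpha)$-cocoercive,
\[
\|r(x^\star+se)\|\geq-e^Tr(x^\star+\rho e)
\geq\frac{\|r(x^\star+\rho e)\|^2}{2\bar\alpha\rho}.
\]
For each $\rho$, the right side has a positive minimum over $e$. So
$x^k\to x^\star$. By the chain rule, the left side in the definition of
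regularity is $o(\|x^k-x^\star\|)$, uniformly in $j$ and $\alpha$. This is
$o(\|r^k\|)$ because $H$ is invertible.

\paragraph{Decrease over a block.}
We claim that if $\kappa$ is large and $k$ is regular, then
\begin{align}
\|r^{k+j}\|\leq e^{-\sigma j/\kappa}\|r^k\|\qquad
\hbox{for some } 1\leq j\leq2\hat t\kappa.
\label{eq:block}
\end{align}
Both statements of the theorem follow by concatenating such blocks, since the
residual norm is nonincreasing.

Suppose that the claim fails for a sequence of problems with $\kappa\to\infty$.
Shift indices and scale so that $k=0$ and $\|r^0\|=1$. Let $N$ be the number of
nominal steps before the first long one, capped at
$\lfloor2\hat t\kappa\rfloor-1$. Pass to a subsequence on which $N/\kappa\to t$.
If $t=0$, then $\|r^{N+1}\|\leq1-\epsilon$ gives \eqref{eq:block} for large
$\kappa$. So $t>0$.

Fix $\delta\in(0,t)$. For $s\in[\delta,N/\kappa]$ let
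\[
v=e^{-s\kappa H_0}r^0,\qquad m_1=\frac{v^TH_0v}{\|v\|^2},\qquad
m_2=\frac{\|H_0v\|^2}{\|v\|^2}.
\]
The estimates below are uniform in $s$. Choose an integer $j\leq N-1$ with
$j\leq s\kappa\leq j+1$. Regularity and Lemma~\ref{lem:sym} give
\[
r^{j+1}=v+o(1),\qquad r(x^j+\alpha r^j)=(I-\alpha H_0)v+o(1)
\quad\hbox{for } 0\leq\alpha\leq2q\kappa.
\]
Since \eqref{eq:block} fails, $\|v\|$ is bounded away from zero. Hence
$1/\kappa\leq m_1=O(1/\kappa)$.

Fix $\eta'\in(\eta,2\epsilon)$. Step $j$ is nominal, so all candidates fail the
test there. For large $\kappa$ it follows that
\begin{align}
2\alpha m_1-\alpha^2m_2<\eta'\qquad\hbox{for all candidates } \alpha\leq2q\kappa.
\label{eq:fail}
\end{align}
Suppose that $m_1^2/m_2>\eta'$. Then $2\alpha m_1-\alpha^2m_2\geq\eta'$ exactly on
an interval $[\alpha_-,\alpha_+]$, where
$\eta'/(2m_1)\leq\alpha_-\leq\eta'/m_1$. So
$1<\alpha_-<2\epsilon\kappa\leq\alpha_{\max}$, and there is a candidate in
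$[\alpha_-,q\alpha_-]$. By \eqref{eq:fail}, $\alpha_+<q\alpha_-$. Therefore
\[
\frac{m_1^2}{m_2}=\eta'\,\frac{(\alpha_++\alpha_-)^2}{4\alpha_+\alpha_-}
\leq\eta'\,\frac{(q+1)^2}{4q}.
\]
The last bound also holds if $m_1^2/m_2\leq\eta'$. As $\eta'$ was arbitrary,
\begin{align}
m_1^2/m_2\leq\hat\eta+o(1).
\label{eq:ratio}
\end{align}

This bounds the waiting time. The quantity $1/(\kappa m_1)$ lies in $(0,1]$, and
\[
\frac{d}{ds}\frac1{\kappa m_1}=2\left(\frac{m_2}{m_1^2}-1\right)
\geq\frac1{\hat t}-o(1).
\]
So $t-\delta\leq\hat t$ for every $\delta$, and $t\leq\hat t$. In particular, for
large $\kappa$ the cap is not reached and step $N$ is long.

Now take $s=N/\kappa$ and $\alpha=Ks\kappa/(1+Ks)$. For $\lambda\geq1/\kappa$ and
$z=s(\kappa\lambda-1)$, inequality \eqref{eq:K} gives
\[
|1-\alpha\lambda|\,e^{-s\kappa\lambda}
=\frac{e^{-s}}{1+Ks}\,|1-Kz|\,e^{-z}\leq e^{-s\Phi(s)}.
\]
Also $\|(I-\alpha H_0)v\|^2\geq(1-m_1^2/m_2)\|v\|^2$. With \eqref{eq:ratio}, we get
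\[
(1-\hat\eta)\|v\|^2\leq e^{-2t\Phi(\hat t)}+o(1).
\]
Let $\omega=\log(1-\eta)/\log(1-\hat\eta)\in(0,1]$. Since $\|v\|\leq1$,
\[
\|r^{N+1}\|^2\leq(1-\eta)\|v\|^2+o(1)
\leq\left((1-\hat\eta)\|v\|^2\right)^\omega+o(1)
\leq e^{-2t\sigma(\epsilon,q)}+o(1).
\]
As $\sigma<\sigma(\epsilon,q)$, this gives \eqref{eq:block} with $j=N+1$ for large
$\kappa$, a contradiction.

\subsection{Proof of Theorem~\ref{thm:tight}}

Write $t=t_\epsilon$ and $m=t/\log K=Kt/(1+K)$. For a large integer $p$, let
\[
\theta=K^{-1/p},\qquad \mu=m(1-\theta)/\theta,\qquad \lambda=(1+m)(1-\theta),
\]
and $H={\rm diag}(\mu,\lambda)$. Then $1-\lambda=\theta(1-\mu)$ and
$0<\mu<\lambda<1$. Also $\kappa=1/\mu\to\infty$ as $p\to\infty$.

For a residual $r=(r_1,r_2)$ with nonzero entries, put
$y=\theta\lambda r_2^2/(\mu r_1^2)$. We have
\[
\min_\alpha\|(I-\alpha H)r\|^2
=\frac{(\lambda-\mu)^2r_1^2r_2^2}{\mu^2r_1^2+\lambda^2r_2^2}
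=\frac{\|Mr\|^2}{(1+m+my)(1+m+m/y)}.
\]
The last denominator is strictly increasing in $y+1/y$. At $y=K^{\pm1}$ it equals
$(1+Kt)(1+t)=(1-\epsilon)^{-2}$. So no step passes the test when $1/K<y<K$. At
$y=1/K$, only the minimizing step length $\alpha^\star\geq1/\lambda$ passes.

A nominal step multiplies $r_1$ by $1-\mu$ and maps $y$ to $\theta^2y$. The
minimizing step multiplies $r_1$ by
\[
\frac{\lambda(\lambda-\mu)r_2^2}{\mu^2r_1^2+\lambda^2r_2^2}=\frac{1-\mu}{1+m+m/y}.
\]
It makes the new residual orthogonal to $Hr$, so it maps $y$ to $\theta^2/y$.

Start at $y=1/K$. The first step is long, and the following values of $y$ are
$K\theta^2,K\theta^4,\ldots,K\theta^{2p}=1/K$. So the step lengths have period
$p$, and each period multiplies the residual norm by $(1-\mu)^p/(1+Kt)$. Finally,
\[
-p\log(1-\mu)\geq p\mu=mp(K^{1/p}-1)\geq m\log K=t,
\]
so this factor is at least $(1-\mu)^{p\Phi(t)}$.

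\subsection{Proof of Theorem~\ref{thm:one}}

Let $a_j\in[-\infty,\infty)$ and $b_j>0$ be the numerator and denominator in the
definition of $\nu$, and put $a_1=b_1=0$. Let $i$ be a maximizing index with
$\alpha\lambda_i\geq2$. Then $\nu>0$, and $\theta_j=e^{2(a_j-\nu b_j)}$ lies in
$[0,1]$, with $\theta_1=\theta_i=1$. Let $w_j>0$ be the squared norm of the
component of $r^0$ in eigenspace $j$.

Suppose that $N$ nominal and $L$ long steps have been taken, and let $d=N-\nu L$.
Component $j$ of the residual then has squared norm
\begin{align}
(1-\lambda_1)^{2N}(1-\alpha\lambda_1)^{2L}\,w_j\theta_j^Le^{-2b_jd}.
\label{eq:comp}
\end{align}
So the next step is long if and only if
\[
\sum_jc_jw_j\theta_j^Le^{-2b_jd}\leq0,\qquad
c_j=(1-\alpha\lambda_j)^2-(1-\epsilon)^2(1-\lambda_j)^2.
\]
Here $c_1<0$, $c_j>0$ for $j\geq i$, and $b_j$ is strictly increasing in $j$.

If $d$ is large, the first term dominates uniformly in $L$. The step is then
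long, and $d$ decreases by $\nu$. If $-d$ is large, term $i$ dominates all
earlier terms uniformly in $L$, and the later terms are nonnegative. The step is
then nominal, and $d$ increases by $1$. Hence $d$ is bounded. This gives
$L=k/(\nu+1)+O(1)$, and the rate follows from \eqref{eq:comp}.

For the last statement, note that $b_j\geq\lambda_j-\lambda_1$, and that by
\eqref{eq:K},
\[
a_j=\log\left|1-\frac{\alpha(\lambda_j-\lambda_1)}{1-\alpha\lambda_1}\right|
\leq\frac{\alpha(\lambda_j-\lambda_1)}{K(1-\alpha\lambda_1)}.
\]
So $\limsup\nu/\alpha\leq1/K$. For an eigenvalue with $\alpha\lambda_j\to1+K$ we
have $a_j/(\alpha b_j)\to(\log K)/(1+K)=1/K$. Hence $\nu/\alpha\to1/K$, and
$\sigma\to1+K$.

If $\alpha\lambda_j\leq1$, then $a_j\leq0$. If $1<\alpha\lambda_j<2$, then
$a_j\leq-\log(1-\alpha\lambda_1)\to0$ and $\alpha b_j\geq1-\alpha\lambda_1$. So
eventually no eigenvalue below $2/\alpha$ attains the maximum.

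\end{document}
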